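# A Short Proof of the Normalisation Theorem for Rational Stochastic Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Gilbert, Habrard, Ouardi and Tommasi showed that the canonical linear representation of a rational stochastic tree language has a basis in which every coordinate is a probability distribution. Their proof is a change-of-basis computation which relies on the way this representation is built. In this paper, we replace the computation by a dimension count of four sentences. The argument uses only the dimension of the representation, so it applies unchanged to every minimal one. We also derive the reduced normalised automaton. Everything needed beyond elementary linear algebra is proved here.

## 1 Introduction

We consider probability distributions over trees that are computed by automata with real weights. Each such distribution $p$ has a canonical linear representation, which can be inferred from samples [1]. Since weights may be negative, the series computed by a single state need not be a distribution. This is an obstacle to generating trees. The main theorem of Denis, Gilbert, Habrard, Ouardi and Tommasi [2, Theorem 2] says that a suitable change of basis makes all states stochastic at once.

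The proof in [2], the only earlier one we know of, involves three bases. The first consists of residuals of $p$, the second is its dual, and the third consists of evaluations $\overline{t_i}$ at trees. An arbitrary evaluation $\overline t$ is expanded in the third basis, and the third basis in the second. The resulting double sum is rearranged, and the conclusion is drawn from the identity $\mu(t)=\overline t$, which is particular to the canonical representation.

We keep the first basis and dispense with the rest. In any representation of $p$, a residual is computed by a linear form: apply the context, read the output, and rescale. Independent residuals give independent forms. When there are as many of them as dimensions, these forms are a system of coordinates.

The ingredients have a history. Using residuals as states comes from [3,4] for words and from [2] for trees. The forms attached to contexts belong to the rank theory of tree series [5], and they span what is called the backward space in [6]. Predictive state representations [7] choose coordinates in a similar spirit. For word automata with nonnegative weights, rescaling each state is enough (see [8]), but no rescaling can repair a series that takes both signs. Our contribution is the shorter argument; the theorem and the resulting automaton are those of [2].

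Section 2 gives the definitions. Section 3 proves the theorem, compares the two proofs and deduces the normalised automaton.

## 2 Preliminaries

We keep close to the notation of [2]. Linear representations of tree series are due to Berstel and Reutenauer [9].

**Trees and Contexts.** Let $\mathcal F$ be a finite ranked alphabet, $\mathcal F_m$ its set of symbols of rank $m$, and $T(\mathcal F)$ the set of finite trees over $\mathcal F$. A *context* is a tree in which exactly one leaf is a hole $\diamond$. The set of contexts is $C(\mathcal F)$. Filling the hole of $c$ with a tree $t$ gives the tree $c[t]$. For fixed $c$, the mapping $t\mapsto c[t]$ is injective.

**Formal Power Tree Series.** A *tree series* is a mapping $r:T(\mathcal F)\to\mathbb R$. For a context $c$, let $\dot cr$ be the series $t\mapsto r(c[t])$. Let $W_r$ be the vector space spanned by all the $\dot cr$. It contains $r$, as the context $\diamond$ shows.

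A *linear representation* $(V,\mu,\lambda)$ consists of a finite-dimensional real vector space $V$, an $m$-linear mapping $\mu(f):V^m\to V$ for each $f\in\mathcal F_m$, and a linear form $\lambda\in V^*$. Trees are evaluated by
$$\mu(f(t_1,\dots,t_m))=\mu(f)(\mu(t_1),\dots,\mu(t_m)),$$
and the series represented is $r=\lambda\circ\mu$. A series is *rational* if it has a linear representation.

A context $c$ is evaluated in the same way once a vector $v$ is placed at its hole. Call the result $\mu_c(v)$. The mapping $\mu_c$ is linear, since each node above the hole applies a multilinear mapping with all arguments but one fixed. Placing $\mu(t)$ at the hole evaluates $c[t]$, so
$$\dot cr=\lambda\circ\mu_c\circ\mu. \tag{1}$$

**Definition 1.** A tree series is *stochastic* if its values are nonnegative and sum to 1. A series that is both rational and stochastic is a *rational stochastic tree language* (RSTL). The *residuals* of a stochastic series $p$ are the nonzero series $\dot cp$, each divided by its sum.

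**Weighted Tree Automata.** A *weighted tree automaton* (WTA) $(Q,\mathcal F,\tau,\delta)$ has a finite set $Q$ of states, a real weight $\tau(q)$ for each state, and a real weight $\delta(f,q_1,\dots,q_m,q)$ for each rule $q\to f(q_1,\dots,q_m)$. State $q$ computes the series $r_q$ given by
$$r_q(f(t_1,\dots,t_m))=\sum_{q_1,\dots,q_m\in Q}\delta(f,q_1,\dots,q_m,q)\prod_{k=1}^m r_{q_k}(t_k), \tag{2}$$
and the automaton computes $\sum_q\tau(q)r_q$.

A linear representation and a basis $Q$ of $V$ determine a WTA: put $\tau(q)=\lambda(q)$, and let $\delta(f,q_1,\dots,q_m,q)$ be the $q$-coordinate of $\mu(f)(q_1,\dots,q_m)$. By multilinearity, the coordinates of $\mu(t)$ obey the recursion (2). Hence $r_q(t)$ is the $q$-coordinate of $\mu(t)$, and the automaton computes $\lambda\circ\mu$.

### 2.1 The Canonical Representation

The theorem of [2] is stated for the representation below. We include its construction so that the paper is self-contained; the proof of Theorem 2 does not refer to it. The construction is the classical passage to the syntactic algebra (see [10]). For a tree $t$, let $\overline t\in W_r^*$ be the evaluation $s\mapsto s(t)$.

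**Theorem 1 (see [1,5]).** *Let $r$ be a rational series. Every linear representation of $r$ has dimension at least $\dim W_r$. This bound is attained by the* canonical representation *$(W_r^*,\mu,\lambda)$ of $r$, which is uniquely defined by*
$$\mu(f)(\overline{t_1},\dots,\overline{t_m})=\overline{f(t_1,\dots,t_m)},\qquad \lambda(\overline t)=r(t). \tag{3}$$

*Proof.* For any representation $(V,\mu,\lambda)$ of $r$, equation (1) puts $W_r$ inside the image of $V^*$ under the linear mapping $\varphi\mapsto\varphi\circ\mu$. Thus $\dim W_r\le\dim V<\infty$.

Let $P$ be the space of finite formal linear combinations of trees. Extend series and contexts to $P$ linearly, and symbols multilinearly. The linear mapping $u\mapsto\overline u$ from $P$ to $W_r^*$ is onto, because $W_r$ has finite dimension and none of its nonzero elements vanishes on all trees. Its kernel is
$$N=\{u\in P: r(c[u])=0\text{ for all }c\in C(\mathcal F)\}.$$
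If $u\in N$ and the $t_k$ are trees, then $f(t_1,\dots,u,\dots,t_m)\in N$, since $c[f(t_1,\dots,\diamond,\dots,t_m)]$ is a context whenever $c$ is. By multilinearity, the same holds for $t_k\in P$. So $f$ induces a multilinear mapping $\mu(f)$ on $P/N\cong W_r^*$. Together with $\lambda(\ell)=\ell(r)$, this gives (3), and uniqueness holds because the $\overline t$ span $W_r^*$. By induction $\mu(t)=\overline t$, whence $\lambda\circ\mu=r$. □

In [2], the first equation of (3) is imposed on a basis of evaluations only. A multilinear mapping is determined by its values on tuples of basis vectors, so the two definitions agree.

## 3 Normalised Linear Representations

### 3.1 Stochastic Coordinates

Since $\dim W_p^*=\dim W_p$, the following statement applies to the canonical representation. That case is Theorem 2 of [2].

**Theorem 2.** *Let $p$ be an RSTL and let $(V,\mu,\lambda)$ be a linear representation of $p$ of dimension $n=\dim W_p$. Then $V$ has a basis $e_1,\dots,e_n$, with coordinate forms $\lambda_1,\dots,\lambda_n$, such that every series $p_i=\lambda_i\circ\mu$ is stochastic.*

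*Proof.* Choose contexts $c_1,\dots,c_n$ such that $\dot c_1p,\dots,\dot c_np$ is a basis of $W_p$. Each $\dot c_ip$ is nonnegative and nonzero, and its sum $z_i$ is at most 1 because $t\mapsto c_i[t]$ is injective. By (1), the linear form
$$\lambda_i=\frac1{z_i}\,\lambda\circ\mu_{c_i}$$
gives the stochastic series $\lambda_i\circ\mu=\dot c_ip/z_i$. These $n$ series are linearly independent, hence so are the $n$ forms $\lambda_i$, which are therefore the coordinate forms of a basis of the $n$-dimensional space $V$. □

**Comparison with the Original Proof.** The basis of evaluations, the two families of expansion coefficients, the double sum and the identity $\mu(t)=\overline t$ have all disappeared. In their place stands (1), which is also the reason why $W_p$ has finite dimension in the first place.

The computation in [2] could be abridged by noting that coordinates in a dual basis are values on the original basis. That version would still depend on $\mu(t)=\overline t$, and it would reach other minimal representations only through an isomorphism theorem. The proof above needs neither. By Theorem 1, its hypothesis says exactly that the representation is minimal.

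### 3.2 The Normalised Automaton

The following consequence of Theorem 2 is stated in [2] without proof.

**Definition 2.** Given a WTA, let $w(q,f)=\sum_{q_1,\dots,q_m}\delta(f,q_1,\dots,q_m,q)$ for $q\in Q$ and $f\in\mathcal F_m$. The automaton is *normalised* if

1. $\sum_q\tau(q)=1$;
2. $\sum_f w(q,f)=1$ for every state $q$;
3. $w(q,f)\in[0,1]$ for every state $q$ and symbol $f$.

It is *reduced* if the series $r_q$ are linearly independent.

As printed in [2], the third condition sums over all rules of $q$ and so follows from the second. We use the stronger, evidently intended, condition for each symbol.

**Corollary 1.** *Every RSTL $p$ is computed by a reduced normalised WTA with $\dim W_p$ states, each of which computes a stochastic series.*

*Proof.* Apply Theorem 2 to any minimal representation of $p$, and take the WTA of the basis constructed there. Its state series are the $p_i$, which are stochastic and independent. Summing $p=\sum_q\tau(q)r_q$ over all trees gives the first condition.

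Now sum (2) over all $(t_1,\dots,t_m)$. The right-hand side is a finite linear combination of nonnegative families, each of sum 1. Hence
$$w(q,f)=\sum_{t_1,\dots,t_m}r_q(f(t_1,\dots,t_m)).$$
This is the probability that a tree drawn from $r_q$ has root $f$, and the other two conditions follow. □

Since $p\ne0$, one may always choose $c_1=\diamond$. Then $\lambda_1=\lambda$ and $\tau=(1,0,\dots,0)$.

*Example 1.* The running example of [2] is the RSTL $p$ over $\{a,f(\cdot,\cdot)\}$ represented on $\mathbb R^2$ by
$$\mu(a)=\left(\tfrac23,\tfrac34\right),\qquad \mu(f)\big((x,y),(x',y')\big)=\left(\tfrac{xx'}3,\tfrac{yy'}4\right),\qquad \lambda(x,y)=2x-y.$$
Both coordinates of $\mu(t)$ sum to 1 over all trees [2, Example 1]. Take $c_1=\diamond$ and $c_2=f(\diamond,a)$. Then $\lambda\circ\mu_{c_2}(x,y)=\frac49x-\frac3{16}y$ and $z_2=\frac49-\frac3{16}=\frac{37}{144}$, so
$$\lambda_1(x,y)=2x-y,\qquad \lambda_2(x,y)=\frac{64x-27y}{37}.$$
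These forms are independent, and $\mu(a)$ and $\mu(f(a,a))$ span $\mathbb R^2$. Thus $\dot c_1p,\dot c_2p$ is a basis of $W_p$. The basis of Theorem 2 is $e_1=(-\frac{27}{10},-\frac{32}5)$, $e_2=(\frac{37}{10},\frac{37}5)$, and the rules have the following weights.

| | $a$ | $f(e_1,e_1)$ | $f(e_1,e_2)$ | $f(e_2,e_1)$ | $f(e_2,e_2)$ |
|---|---|---|---|---|---|
| $e_1\to$ | $7/12$ | $-269/50$ | $259/50$ | $259/50$ | $-1369/300$ |
| $e_2\to$ | $269/444$ | $-3024/925$ | $72/25$ | $72/25$ | $-629/300$ |

This is the automaton of [2, Example 3], reached without computing the canonical representation.

## 4 Conclusion

We have proved the normalisation theorem of [2] from two observations: residuals are computed by linear forms, and $n$ independent forms on an $n$-dimensional space are coordinates. The proof works directly in any minimal representation and gives the new coordinates explicitly. Computing the sums $z_i$ in practice is a separate question, discussed in [2, Section 4.2].
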